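# Forecasting Using Cumulants of Factor Loadings: Minimax Rates with Weak Relevant and Unrestricted Irrelevant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a target can be forecast from $N$ predictors observed over $T$ periods when the relevant factor is weak. The rest of the panel may contain any number of irrelevant factors, of any strength, and errors with any serial dependence. Let $\lambda$ be the strength of the relevant factor. In wide panels with dense loadings, every forecast built from second moments needs $\lambda\gg N/T$. This includes Principal Component Regression (PCR) and the Three-Pass Regression Filter (3PRF). We show that the barrier applies to all forecasts only when the loadings are Gaussian. Otherwise a polynomial-time, nonlinear version of 3PRF attains the oracle rate above the barrier and remains consistent below it. Matching lower bounds give the minimax exponent for all polynomial growth rates of $N$ and $\lambda$, apart from one boundary case for local factors. The exponent is an explicit function of the cumulants of the loadings. For example, when $N=T^2$ and $\lambda=\sqrt N$, PCR and 3PRF are inconsistent in the worst case, while the error $T^{-1/2+o(1)}$ is attainable for every non-Gaussian loading distribution.

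**Keywords:** Weak factors, irrelevant factors, supervision, three-pass regression filter, cumulants, minimax rates.

**JEL Classification:** C14, C38, C53, C55

## 1 Introduction

Factor-based forecasts compress a large panel into a few indices and regress the target on them. PCR (Stock & Watson [2002]) builds the indices from the predictors alone. The 3PRF of Kelly & Pruitt [2015] also uses the target, with the aim of recovering the factors that matter and ignoring the others. We ask how far that aim can be achieved. Our model is

$$y_{t+1}=\beta f_t+\eta_{t+1}, \tag{1.1}$$

$$x_{it}=\phi_i f_t+u_{it}. \tag{1.2}$$

Here $f_t$ is the relevant factor. The irrelevant component $u_{it}$ collects intercepts, irrelevant factors and idiosyncratic errors. The strength of the relevant factor is $\lambda=N\,\mathbb E\phi_i^2=N^{\psi_f}$.

Our starting point is Padha & Lee [2025]. They allow a fixed number of irrelevant factors of strength $N^{\psi_g}$ and assume $N^{1-\psi_f}=O(\sqrt T)$. They bound the error of 3PRF by

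$$T^{-1/2}+N^{-\psi_f/2}+N^{\psi_g/2-\psi_f}+N^{\psi_g-\psi_f}T^{-1/2}. \tag{1.3}$$

The first two terms form the *oracle rate*, which is unavoidable even when $u$ is white noise. The last two are the price that 3PRF pays for irrelevant factors. This raises two questions. Must any forecast pay such a price? And how weak can the relevant factor be before forecasting becomes impossible?

Existing results point to the barrier $\lambda\asymp N/T$. Bai & Ng [2023] establish consistency of principal components above it. Giglio *et al.* [2023] show that PCR and partial least squares can fail at it. Their supervised principal components method, extended by Hounyo & Li [2026], relies on screening for a subset of predictors within which the factor is strong enough. Recent comparisons and corrections of spectral methods, such as Kim *et al.* [2026] and Zhao [2026], concern forecasts built from second moments.

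We show that both answers depend on the *shape* of the distribution of the loadings. Let $a$ be the size of a non-zero loading, and let $\kappa_j$ be the $j$-th cumulant of $\phi_i$.

First, suppose that $a^2T$ grows polynomially and the loadings are not Gaussian. Local factors are a leading case. Then a simple nonlinear 3PRF attains the oracle rate for an arbitrary exogenous array $u$ with bounded moments. Neither the number nor the strength of the irrelevant factors affects the rate.

Second, forecasting remains possible when $a^2T\to0$, although no single loading can then be distinguished from zero. The cumulant of order $m+1$ supplies the information

$$I_m=\kappa_{m+1}^2\,(T\wedge a^{-2})^m\,(N\wedge T^m). \tag{1.4}$$

We construct a forecast whose squared error is $T^{-1}+I_m^{-1}$, up to an arbitrarily small power of $T$. We also prove that no forecast improves on the best order $m$.

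Third, the barrier $N/T$ holds for all forecasts when the loadings are Gaussian. In wide panels it holds for all second-moment forecasts whatever the loadings are. The gain therefore comes from using higher cross-sectional moments, and no tuning of PCR or 3PRF can reproduce it.

Identification through higher cumulants goes back to Geary [1942] and Reiersøl [1950]. It is used in independent component analysis (Bonhomme & Robin [2009], Auddy & Yuan [2023]) and in factor rotation (Rohe & Zeng [2023]). Huang *et al.* [2022] estimate weak factors from the cumulants of non-Gaussian *factors*. Our factor is Gaussian, and our cumulants are taken across predictors.

The closest idea to our first finding comes from causal inference. Mackey *et al.* [2018] and Jin *et al.* [2025] show that non-Gaussian treatment noise permits high-order insensitivity to nuisance errors, and that Gaussian noise does not. Their gain requires small nuisance errors. In our second finding the error in each first-pass slope is much larger than the loading it estimates. To our knowledge, the rate (1.4), the estimator that attains it and the matching lower bound are new.

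Section 2 describes the estimator, and Section 3 states the assumptions. Section 4 contains the results and compares them with PCR and 3PRF. Section 5 concludes. All proofs are in Appendix A.

### 1.1 Definitions and notations

We observe the $(T+1)\times N$ matrix $\boldsymbol X=(x_{it})$ and $\boldsymbol y=(y_2,\dots,y_{T+1})'$. The error of a forecast $\hat y$ of $y_{T+2}$ is $\hat y-\beta f_{T+1}$, its distance from the infeasible best forecast. The vector of $N$ ones is $\iota$, and $\boldsymbol J_N=\mathbb I-\iota\iota'/N$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. Let $[m]=\{1,\dots,m\}$. Given vectors $\boldsymbol v_1,\dots,\boldsymbol v_m$ and $A\subset[m]$, put $\boldsymbol v_A=\otimes_{k\in A}\boldsymbol v_k$. Tensor factors are always placed in their natural slots. Constants $c,C>0$ may change between lines. They do not depend on $T$, $\beta$ or the law of $u$.

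## 2 The Estimator

Fix an order $m\ge1$. Cut the dates into $2m+1$ consecutive stretches of length $T_0=\lfloor T/(2m+1)\rfloor$. Call the odd-numbered stretches $B_1,\dots,B_m,B_0$, in this order. Put $\boldsymbol y_k=(y_{t+1})_{t\in B_k}$ and $\boldsymbol f_k=(f_t)_{t\in B_k}$.

Divide the predictors into groups of size $2^m$, discarding any remainder. Label the members of group $j$ by $\omega\in\{-1,1\}^m$, and form the contrasts

$$\tilde{\boldsymbol x}_{jk}=\sum_\omega\omega_k\,\big(x_{(j,\omega),t}\big)_{t\in B_k}\quad(k\in[m]),\qquad \tilde x_{j0,t}=\sum_\omega\omega_1\cdots\omega_m\,x_{(j,\omega),t}.$$

These are the main effects and the highest interaction of a factorial design. They turn a cumulant into an ordinary moment, in the manner of the roots-of-unity formula of Good [1975].

**Algorithm 1: Cumulant 3PRF**

| Pass | Description |
|---|---|
| 1. | For each of the $n$ groups, compute $w_j=\prod_{k=1}^m\tilde{\boldsymbol x}_{jk}'\boldsymbol y_k$. |
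| 2. | For $t\in B_0\cup\{T+1\}$, compute $\hat F_t=n^{-1}\sum_jw_j\tilde x_{j0,t}$. |
| 3. | Regress $y_{t+1}$ on $\hat F_t$ over $B_0$, without a constant. With slope $\hat b$, forecast $\hat y=\hat b\hat F_{T+1}$. |

For $m=1$ this is a split-sample 3PRF with the target as proxy. For larger $m$, the weight is a product of $m$ first-pass slopes. Each additional slope multiplies the signal by about $aT$ and the contamination from $u$ by about $\sqrt T$. This helps when $a^2T$ is large. Otherwise the contamination must be regressed out, which is the purpose of the second algorithm.

**Algorithm 2: Ridge Cumulant 3PRF**

Fix $\delta\in(0,1)$. Put $\rho_1=T^\delta(1\vee a^2T)$, $\rho_2=T^{4\delta}(1+T^m/N)$ and $J=\lceil m/\delta\rceil$.

| Pass | Description |
|---|---|
| 1a. | Draw independent $\boldsymbol\zeta_{jk}\sim N(0,\mathbb I_{T_0})$. Form $\boldsymbol Z_j=\otimes_{k=1}^m(\rho_1^{-1/2}\tilde{\boldsymbol x}_{jk}+\boldsymbol\zeta_{jk})$ and $\boldsymbol Y=\boldsymbol y_{[m]}$. |
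| 1b. | Split the groups into batches $0,\dots,J+1$, each with $n\asymp N$ groups. Put $\hat{\boldsymbol G}_l=\rho_2\mathbb I+n^{-1}\sum_{j\in\text{batch }l}\boldsymbol Z_j\boldsymbol Z_j'$. |
| 1c. | Set $\boldsymbol W_0=0$ and $\boldsymbol W_l=\boldsymbol W_{l-1}+\hat{\boldsymbol G}_0^{-1}(\rho_2\boldsymbol Y-\hat{\boldsymbol G}_l\boldsymbol W_{l-1})$ for $l=1,\dots,J$. |
| 2–3. | Proceed as in Algorithm 1, using batch $J+1$ and the weights $w_j=\boldsymbol Z_j'\boldsymbol W_J$. |

Pass 1c is iterative refinement of a ridge regression. It uses a fresh batch at each step to remove the bias of the estimated inverse, an idea also found in Robins *et al.* [2008]. For fixed $m$ and $\delta$, both algorithms run in polynomial time.

## 3 Setup

**Assumption 1.** *(Target and relevant factor). Equations (1.1) and (1.2) hold with $1\le|\beta|\le2$. The process $f_t$ is stationary, Gaussian and absolutely regular, with mean zero and variance one. Its spectral density is bounded above and away from zero. The $\eta_t$ are i.i.d. $N(0,1)$. The arrays $f$, $\eta$, $\phi$ and $u$ are mutually independent.*

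Any stationary and invertible Gaussian ARMA process qualifies.

**Assumption 2.** *(Loadings). The $\phi_i=a\,s_i\xi_i$ are i.i.d., where $s_i\sim\mathrm{Bernoulli}(p)$ is independent of $\xi_i$. The law of $\xi_i$ is fixed, sub-Gaussian and non-degenerate, with $\mathbb E\xi_i^2=1$. For constants $\alpha,\pi\ge0$ and $\nu>\alpha+\pi$,*

$$N=\lfloor T^\nu\rfloor,\qquad a^2=T^{-\alpha},\qquad p=T^{-\pi}.$$

This covers both usual sources of weakness. The loadings are small when $\alpha>0$, and the factor is local when $\pi>0$. We call the loadings dense when $\pi=0$. The strength is $\lambda=Npa^2\asymp T^{\nu-\alpha-\pi}$.

**Assumption 3.** *(Irrelevant component).*

1. *For all $i$, $t$ and $q\ge2$, $\|u_{it}\|_q\le C_q$, where $C_q\ge4q$ are fixed constants.*
2. *Given a $\sigma$-field $\mathcal G$ independent of $(f,\eta,\phi)$, the histories $(u_{it})_{t\le T+1}$ are i.i.d. across $i$. More precisely, $(\mathcal G,u)$ is independent of $(f,\eta,\phi)$.*

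Assumption 3.2 is the common-shock model of Andrews [2005]. The conditional law of a history is unrestricted. It may contain more than $T$ factors, whether strong, weak or local. It may also contain heteroskedastic errors, nonlinear serial dependence and breaks, including a break at the forecast date. The requirement $C_q\ge4q$ only ensures that the class contains the examples used in our lower bounds.

Relative to Padha & Lee [2025], we restrict the irrelevant component far less and the relevant component more. We have one Gaussian relevant factor. Its loadings must be independent of $u$, whereas they only need the two sets of loadings to be uncorrelated.

## 4 Theoretical Results

Upper bounds below are uniform over all admissible $\beta$ and $u$. We call $\Delta_T$ a *lower bound* if there is $c>0$ with the following property. For every forecast, possibly randomized, and all large $T$, some admissible $\beta$ and $u$ give

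$$\mathbb P\big(|\hat y-\beta f_{T+1}|\ge c\Delta_T\big)\ge c.$$

The forecaster may know the laws of $\phi$, $f$ and $\eta$.

The ratio $\kappa_{m+1}/a^{m+1}$ is a polynomial in $p$. Hence $I_m$ in (1.4) either vanishes, in which case we put $e_m=-\infty$, or satisfies $I_m\asymp T^{e_m}$. Define $e^*=\max_{m\ge1}e_m$. For dense loadings,

$$e_m=(\nu\wedge m)-\alpha-m(\alpha-1)_+\qquad\text{whenever }\kappa_{m+1}\ne0. \tag{4.1}$$

For a local factor with $\mathbb E\xi^{m+1}\neq0$, subtract $2\pi$ from this expression. In all cases the maximum is attained.

**Theorem 1.** *(a) Let Assumptions 1–3 hold and let $e_m>(m+4)\delta$. Then Algorithm 2 satisfies*

$$\hat y-\beta f_{T+1}=O_p\big(T^{-1/2}+T^{(m+4)\delta/2}I_m^{-1/2}\big).$$

*(b) Let Assumptions 1, 2 and 3.1 hold with $\alpha<1$. Suppose that $\pi>0$ or that $\xi$ is not Gaussian. Then there are orders $m$ with $|\kappa_{m+1}|\ge c\,pa^{m+1}$ and $m(1-\alpha)\ge1+\alpha+2\pi$. For any such order, Algorithm 1 satisfies*

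$$\hat y-\beta f_{T+1}=O_p\big(T^{-1/2}+\lambda^{-1/2}\big).$$

Part (b) places no restriction on the dependence within $u$, across either dates or predictors. It removes the last two terms of (1.3). The growth condition of Padha & Lee [2025] reads $\alpha+\pi\le1/2$ in our notation, so part (b) covers that whole range. Part (a) also applies when $\alpha\ge1$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) The oracle rate $T^{-1/2}+\lambda^{-1/2}$ is a lower bound.*

*(b) If $\alpha>1$, then $1\wedge T^{-e^*/2-\delta}$ is a lower bound for every $\delta>0$.*

Part (b) explains the term $N\wedge T^m$ in (1.4). If $T^m>N$, the cumulant of order $m+1$ is obscured by sampling noise across predictors. If $T^m\le N$, it is obscured by the unknown cumulant of the same order in $u$.

Call a forecast a *second-moment forecast* if it depends on the data only through $\boldsymbol y$, $\boldsymbol X\boldsymbol X'$ and $\boldsymbol X\iota$. This class contains PCR, ridge regression, partial least squares and auto-proxy 3PRF, applied to the predictors in their given units. The number of components and the penalty may be chosen by cross-validation over dates.

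**Theorem 3.** *Let Assumptions 1–3 hold and put $\Delta_T=1\wedge\sqrt{N/(\lambda T)}$.*

*(a) If $\pi=0$ and $\xi$ is Gaussian, then $\Delta_T$ is a lower bound.*

*(b) If $Np/T\to\infty$, then $\Delta_T$ is a lower bound for second-moment forecasts, whatever the law of $\xi$.*

Define the minimax exponent $r^*$ as the supremum of all $r\ge0$ for which some forecast has error $O_p(T^{-r/2})$ uniformly. The preceding theorems combine into our main result.

**Theorem 4.** *Under Assumptions 1–3,*

$$r^*=\begin{cases}\min\{1,\ \max(e^*,0)\},&\text{if }\pi=0\text{ or }\alpha>1,\\[2pt] \min\{1,\ \nu-\alpha-\pi\},&\text{if }\pi>0\text{ and }\alpha<1.\end{cases}$$

*Polynomial-time forecasts attain every exponent below $r^*$. If $\alpha>1$ and $e^*<0$, no forecast is uniformly consistent.*

**Remark 1.** *When $\alpha\ge1$, Algorithm 2 does not use $a$, and the order can be chosen from the data. Run it for $m=1,\dots,M$. Keep the order for which $\hat F_t/\sqrt{\rho_2}$ has the largest root mean square over $B_0$. By (A2.4), this quantity equals $|S|\rho_2^{-1/2}(1+o_p(1))+O_p(1)$, where $S$ is the coefficient on $f_t$. The selected order therefore has at least half the best signal-to-noise ratio, up to $O_p(1)$. Lemma 2 then gives the best of the bounds in Theorem 1(a) over $m\le M$.*

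**Remark 2.** *Padha & Lee [2025] let the target depend on the idiosyncratic errors of a few predictors. Suppose that $\eta$ keeps its law but may depend on an unknown set of at most $s$ predictors, with $s$ fixed. Split the panel into $2s+1$ parts and take the median of the resulting forecasts. At least $s+1$ parts satisfy our assumptions, so the bounds of Theorem 1 continue to hold for $\beta f_{T+1}$.*

### 4.1 Discussion and comparison with PCR and 3PRF

Consider dense loadings. If $N\le T$, the order $m=1$ already gives the oracle exponent, so higher cumulants cannot improve it. They matter in wide panels, where $\nu>1$.

In a wide panel, a non-zero cumulant of order $m+1\ge3$ gives consistency once $\lambda$ exceeds, by a power of $T$, the threshold

$$\lambda_m=\begin{cases}(N/T)^{m/(m+1)},&N\le T^m,\\ N/T^{2m/(m+1)},&N\ge T^m.\end{cases}$$

Both expressions are polynomially smaller than $N/T$. Theorem 4 shows that the smallest available $\lambda_m$ is the exact threshold on the polynomial scale. The best order need not be the first non-zero cumulant. If $\nu$ is an integer and $\kappa_{\nu+1}\ne0$, the best order is $m=\nu$, and the critical value is $\alpha=2\nu/(\nu+1)$.

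Table 1 illustrates the result. Its last row is a bound on every second-moment forecast.

**Table 1: Exponent of the squared error for dense loadings and $N=T^2$**

| Loadings and forecasts | Exponent | Critical $\psi_f$ |
|---|---|---|
| Gaussian, best forecast | $(2\psi_f-1)_+$ | $1/2$ |
| $\kappa_3=0$ and $\kappa_4\ne0$, best forecast | $1\wedge(8\psi_f-3)_+$ | $3/8$ |
| $\kappa_3\ne0$, best forecast | $1\wedge(6\psi_f-2)_+$ | $1/3$ |
| Any loadings, PCR or 3PRF | at most $(2\psi_f-1)_+$ | at least $1/2$ |

At $\psi_f=1/2$, PCR and 3PRF are inconsistent in the worst case. At the same point, every non-Gaussian loading distribution has $r^*=1$. Gaussian loadings, a common choice in simulation studies, are thus the least favorable dense design.

## 5 Conclusion

The cost of irrelevant factors is governed by the cumulants of the relevant loadings. Second-moment methods pay the cost associated with Gaussian loadings. A nonlinear first pass avoids it and attains the minimax exponent.

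Several questions remain open. We do not determine the exponent for a local factor on the line $\alpha=1$. Theorems 1(a) and 2(b) match only up to arbitrarily small powers of $T$. The least favorable component in Theorem 2(b) is not stationary, and stationarity might permit faster rates. Finally, our constants grow quickly with $m$, and we provide no evidence on finite-sample performance.

## Appendix A

Section A1 collects supporting lemmas. Section A2 proves Theorem 1, Section A3 proves Theorem 2, and Section A4 proves Theorems 3 and 4. Besides standard Gaussian calculations, we use three published results.

- **Hypercontractivity** (Janson [1997], Chapter 5). A polynomial $P$ of degree at most $d$ in Gaussian variables satisfies $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ for $q\ge2$.
- **Sample covariances** (Vershynin [2012], Theorem 5.48). Let $\boldsymbol v_1,\dots,\boldsymbol v_n\in\mathbb R^d$ be i.i.d. with second moment matrix $\boldsymbol\Sigma\preceq\mathbb I$. Then $\mathbb E\|n^{-1}\sum_j\boldsymbol v_j\boldsymbol v_j'-\boldsymbol\Sigma\|\le\vartheta\vee\vartheta^2$, where $\vartheta^2=Cn^{-1}\log(n\wedge d)\,\mathbb E\max_j\|\boldsymbol v_j\|^2$.
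- **Marcinkiewicz [1939].** If a characteristic function is the exponential of a polynomial, that polynomial has degree at most two.

### A1 Supplementary Lemmas

**Lemma 1.** *Let $\phi_\omega$, $\omega\in\{-1,1\}^m$, be i.i.d. copies of $\phi_i$. Put $\Phi_k=\sum_\omega\omega_k\phi_\omega$ for $k\in[m]$, and $\Phi_0=\sum_\omega\omega_1\cdots\omega_m\phi_\omega$.*

1. *For a non-empty proper subset $A$ of $\{0,\dots,m\}$, $\mathbb E\prod_{k\in A}\Phi_k=0$. Also $\mathbb E\prod_{k=0}^m\Phi_k=2^m\kappa_{m+1}$.*
2. *The law of $(\Phi_1,\dots,\Phi_m)$ is unchanged when any one coordinate changes sign.*
3. *For each fixed $q\ge1$, $\mathbb E|\Phi_k|^q\le Cpa^q$.*

**Proof:** Put $\omega_0=\omega_1\cdots\omega_m$. The joint cumulant of $(\Phi_k)_{k\in A}$ is $\kappa_{|A|}\sum_\omega\prod_{k\in A}\omega_k$. For non-empty $A$, the sum vanishes unless $A=\{0,\dots,m\}$, when it equals $2^m$. A moment is a sum over partitions of products of cumulants, which gives item 1. Item 2 follows by relabelling $\omega_k\mapsto-\omega_k$. Item 3 follows from the triangle inequality. ∎

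**Lemma 2.** *Suppose that $\hat F_t=Sf_t+r_t$ for $t\in B_0\cup\{T+1\}$, and that for some $\epsilon_T\to0$,*

$$S^{-2}\Big(r_{T+1}^2+T_0^{-1}\sum_{t\in B_0}r_t^2\Big)=O_p(\epsilon_T^2).$$

*Then Pass 3 gives $\hat y-\beta f_{T+1}=O_p(T^{-1/2}+\epsilon_T)$.*

**Proof:** Put $v_t=r_t/S$. Then

$$\hat bS-\beta=\frac{\sum_{B_0}(f_t+v_t)(\eta_{t+1}-\beta v_t)}{\sum_{B_0}(f_t+v_t)^2}.$$

We have $T_0^{-1}\sum f_t^2\to_p1$ and $T_0^{-1}\sum f_t\eta_{t+1}=O_p(T^{-1/2})$. The Cauchy–Schwarz inequality handles the terms involving $v_t$, so $\hat bS-\beta=O_p(T^{-1/2}+\epsilon_T)$. The forecast error equals $(\hat bS-\beta)(f_{T+1}+v_{T+1})+\beta v_{T+1}$. ∎

The ridge weights depend on the same factor that they are meant to estimate. The next lemma controls this dependence. Let $H_A=\otimes_{k\in A}\mathbb R^{T_0}$, and let $\boldsymbol\Pi_A=\boldsymbol f_A\boldsymbol f_A'\otimes\mathbb I_{A^c}$ act on $H_{[m]}$.

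**Lemma 3.** *Let the pairs $(\boldsymbol f_k,\boldsymbol y_k)$ be independent across $k\in[m]$. Let each be centered Gaussian with covariance matrix of norm at most $C$. Let $\boldsymbol M_0,\dots,\boldsymbol M_r$ be non-random matrices of norm at most one. Let $A,A_1,\dots,A_r\subset[m]$, and let $\boldsymbol z\in H_{A^c}$ be non-random. For fixed $r$ and $q$,*

$$\big\|(\boldsymbol f_A\otimes\boldsymbol z)'\boldsymbol M_0\boldsymbol\Pi_{A_1}\boldsymbol M_1\cdots\boldsymbol\Pi_{A_r}\boldsymbol M_r\boldsymbol Y\big\|_q\le C\|\boldsymbol z\|\,T^{|A|+|A_1|+\dots+|A_r|}.$$

**Proof:** By hypercontractivity it suffices to take $q=2$. Let $\boldsymbol M$ denote the matrix product. The square of the variable is

$$(\boldsymbol f_A\otimes\boldsymbol z)'\boldsymbol M\boldsymbol Y\boldsymbol Y'\boldsymbol M'(\boldsymbol f_A\otimes\boldsymbol z).$$

Read from right to left, this expression starts with $\boldsymbol z$, applies a sequence of operations, and ends with an inner product against $\boldsymbol z$. Each operation is a non-random matrix of norm at most one, an *insertion* or a *removal*. An insertion places $\boldsymbol f_k$ or $\boldsymbol y_k$ in the empty slot $k$. A removal contracts slot $k$ against one of these vectors.

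Isserlis' formula writes the expectation as a sum over a bounded number of pairings of the Gaussian vectors. Only pairs with the same $k$ contribute. Fix a pairing. Each pair has a cross-covariance matrix $\boldsymbol\Sigma$ with $\|\boldsymbol\Sigma\|\le C$ and $\|\boldsymbol\Sigma\|_F\le C\sqrt T$. Give each pair a spare tensor slot, on which all intervening operations act as the identity. The pair can then be replaced by non-random maps, as follows.

- *Removal, then insertion.* Move the content of slot $k$ to the spare slot. Later move it back and apply $\boldsymbol\Sigma$. The product of the norms is at most $C$.
- *Two insertions.* Insert the tensor $\boldsymbol\Sigma$ into slot $k$ and the spare slot. Later move the spare content into slot $k$. The product is at most $C\sqrt T$.
- *Two removals.* This is the transpose of the previous case, and the product is at most $C\sqrt T$.
- *Insertion, then removal.* Insert $\boldsymbol\Sigma$ as before. Later contract slot $k$ with the spare slot. The product is at most $CT$.

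The value of the pairing is at most $\|\boldsymbol z\|^2$ times the product of these bounds over all pairs.

Let $R_k$ be the number of sets $A_1,\dots,A_r$ that contain $k$. If $k\in A$, slot $k$ has $2R_k+2$ pairs and contributes at most $CT^{2R_k+2}$.

If $k\notin A$, slot $k$ has $2R_k+1$ insertions and equally many removals, and its first operation is a removal. If that removal is paired with an insertion, we save a factor $T$. Otherwise two removals are paired. By counting, two insertions are then also paired, and we save $\sqrt T$ twice. In both cases slot $k$ contributes at most $CT^{2R_k}$. Multiplying over $k$ proves the claim. ∎

**Lemma 4.** *Let $\theta$ have density at least $c_0/\ell$ on an interval of length $\ell$, and let $0<\Delta\le\ell/4$. Suppose that the laws of the data given $\theta$ and given $\theta+2\Delta$ are within total variation $1/2$ whenever both points lie in the interval. Then every estimator satisfies $\mathbb P(|\hat\theta-\theta|\ge\Delta)\ge c_0/8$.*

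**Proof:** The error probabilities at $\theta$ and $\theta+2\Delta$ sum to at least $1/2$. Integrating over the left half of the interval gives $2\,\mathbb P(|\hat\theta-\theta|\ge\Delta)\ge c_0/4$. ∎

### A2 Proof of Theorem 1

Write the contrasts as

$$\tilde{\boldsymbol x}_{jk}=\boldsymbol U_{jk}+\Phi_{jk}\boldsymbol f_k,\qquad\tilde x_{j0,t}=U_{j0,t}+\Phi_{j0}f_t.$$

The $U$'s are the contrasts of $u$. The $\Phi$'s are as in Lemma 1 and are independent of the $U$'s. We drop $j$ when referring to a generic group.

#### Proof of Theorem 1(a)

The stretches $B_1,\dots,B_m$ and the dates from $B_0$ onward are separated by gaps of length $T_0$. By absolute regularity, making the corresponding pieces of $f$ independent changes their joint law by $o(1)$ in total variation. The algorithm does not use the gaps. We may therefore assume this independence, so that Lemma 3 applies.

**Step 1: Population moments.** Let $\mathcal F=\sigma(\mathcal G,f,\eta)$. Given $\mathcal F$, the groups are i.i.d. Put

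$$\boldsymbol V_k=\rho_1^{-1/2}\boldsymbol U_k+\boldsymbol\zeta_k,\qquad\Psi_k=\rho_1^{-1/2}\Phi_k,$$

so that $\boldsymbol Z=\otimes_k(\boldsymbol V_k+\Psi_k\boldsymbol f_k)$. For every fixed $q$,

$$\big\|\,\|\boldsymbol V_k\|\,\big\|_q\le C\sqrt T,\qquad\|\Psi_k\|_q\le CT^{-(1+\delta)/2},\qquad\big\|\,\|\boldsymbol Z\|\,\big\|_q\le CT^{m/2}. \tag{A2.1}$$

Define $\boldsymbol S_A=\mathbb E[\boldsymbol V_A\boldsymbol V_A'\mid\mathcal G]$ and $s_A=\mathbb E\prod_{k\in A}\Psi_k^2\le CT^{-(1+\delta)|A|}$. By Lemma 1.2, every term in which some $\Psi_k$ appears exactly once has mean zero. Hence

$$\boldsymbol G:=\rho_2\mathbb I+\mathbb E[\boldsymbol Z\boldsymbol Z'\mid\mathcal F]=\boldsymbol G^u+\sum_{A\ne\emptyset}s_A\,\boldsymbol f_A\boldsymbol f_A'\otimes\boldsymbol S_{A^c},\qquad\boldsymbol G^u=\rho_2\mathbb I+\boldsymbol S_{[m]}.$$

By Lemma 1.1,

$$\boldsymbol b_t:=\mathbb E[\tilde x_{0,t}\boldsymbol Z\mid\mathcal F]=\boldsymbol b_t^u+\sigma f_t\boldsymbol f_{[m]},$$

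where $\boldsymbol b_t^u=\mathbb E[U_{0,t}\boldsymbol V_{[m]}\mid\mathcal G]$ and $\sigma=2^m\kappa_{m+1}\rho_1^{-m/2}$. The Cauchy–Schwarz inequality gives

$$\|(\boldsymbol G^u)^{-1/2}\boldsymbol b_t^u\|^2\le\mathbb E[U_{0,t}^2\mid\mathcal G],\qquad\|\boldsymbol G^{-1/2}\boldsymbol b_t\|^2\le\mathbb E[\tilde x_{0,t}^2\mid\mathcal F]. \tag{A2.2}$$

**Step 2: The population weights.** Let $\boldsymbol W^*=\rho_2\boldsymbol G^{-1}\boldsymbol Y$. We claim that, for every fixed $q$,

$$\|\boldsymbol Z'\boldsymbol W^*\|_q\le CT^{m/2},\qquad\mathbb E(\boldsymbol b_t^{u\prime}\boldsymbol W^*)^2\le C\rho_2. \tag{A2.3}$$

Integrating out the $\boldsymbol\zeta_k$ gives $\boldsymbol S_{[m]}=\mathbb E[\otimes_k(\rho_1^{-1}\boldsymbol U_k\boldsymbol U_k'+\mathbb I)\mid\mathcal G]$. This matrix dominates $\mathbb I_A\otimes\boldsymbol S_{A^c}$ for every $A$. Consequently the $\mathcal G$-measurable matrices

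$$\boldsymbol N_A=(\mathbb I_A\otimes\boldsymbol S_{A^c}^{1/2})(\boldsymbol G^u)^{-1/2},\qquad\boldsymbol N=\sqrt{\rho_2}\,(\boldsymbol G^u)^{-1/2}$$

have norm at most one. Moreover,

$$\boldsymbol W^*=\boldsymbol N(\mathbb I+\boldsymbol\Gamma)^{-1}\boldsymbol N\boldsymbol Y,\qquad\boldsymbol\Gamma=\sum_{A\ne\emptyset}s_A\boldsymbol N_A'\boldsymbol\Pi_A\boldsymbol N_A\succeq0.$$

We have $(\mathbb I+\boldsymbol\Gamma)^{-1}=\sum_{r<J}(-\boldsymbol\Gamma)^r+\boldsymbol R$ with $\|\boldsymbol R\|\le\|\boldsymbol\Gamma\|^J$. Every conditional $L^q$ norm of $\|\boldsymbol\Gamma\|$ given $\mathcal G$ is at most $CT^{-\delta}$, so $\|\boldsymbol R\|$ is $O(T^{-m})$ in every such norm.

Condition on $\mathcal G$. Apply Lemma 3 to each term of the finite sum, using $s_AT^{|A|}\le C$. Bound the remainder by the product of the norms of its factors. For any non-random $\boldsymbol M$ with $\|\boldsymbol M\|\le1$ and any $\boldsymbol z\in H_{A^c}$, this gives

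$$\big\|(\boldsymbol f_A\otimes\boldsymbol z)'\boldsymbol M(\mathbb I+\boldsymbol\Gamma)^{-1}\boldsymbol N\boldsymbol Y\big\|_q\le C\|\boldsymbol z\|T^{|A|}.$$

Take $A=\emptyset$, $\boldsymbol M=\mathbb I$ and $\boldsymbol z=\boldsymbol N\boldsymbol b_t^u$. With (A2.2), this proves the second bound in (A2.3).

For the first bound, expand $\boldsymbol Z=\sum_A(\prod_{k\in A}\Psi_k)\,\boldsymbol f_A\otimes\boldsymbol V_{A^c}$. Condition also on the $\boldsymbol V_k$ and $\Psi_k$, which are independent of $(f,\eta)$. Take $\boldsymbol M=\boldsymbol N$ and $\boldsymbol z=\boldsymbol V_{A^c}$. By (A2.1), the term indexed by $A$ has $L^q$ norm at most

$$CT^{-|A|/2}\,T^{(m-|A|)/2}\,T^{|A|}=CT^{m/2}.$$

**Step 3: The signal.** Write $\boldsymbol g=\boldsymbol f_{[m]}$, so that $\|\boldsymbol g\|^2/T_0^m\to_p1$. Expand $\boldsymbol Y=\otimes_k(\beta\boldsymbol f_k+\boldsymbol\eta_k)$. The vector $\rho_2\boldsymbol G^{-1}\boldsymbol g$ is independent of $\eta$ and has norm at most $\|\boldsymbol g\|$. Computing conditional variances therefore gives

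$$\boldsymbol g'\boldsymbol W^*=\beta^m\rho_2\,\boldsymbol g'\boldsymbol G^{-1}\boldsymbol g+O_p(T^{m-1/2}).$$

Each factor of $\boldsymbol Z'\boldsymbol g=\prod_k(\boldsymbol V_k'\boldsymbol f_k+\Psi_k\|\boldsymbol f_k\|^2)$ has all $L^q$ norms of order at most $\sqrt T$. Hence $\boldsymbol g'\boldsymbol G\boldsymbol g=O_p(\rho_2T^m)$. Since $\boldsymbol g'\boldsymbol G^{-1}\boldsymbol g\ge\|\boldsymbol g\|^4/\boldsymbol g'\boldsymbol G\boldsymbol g$, we obtain

$$1/|\boldsymbol g'\boldsymbol W^*|=O_p(T^{-m}).$$

**Step 4: Sampling error.** Let $\hat{\boldsymbol b}_t$ be the average of $\tilde x_{j0,t}\boldsymbol Z_j$ over batch $J+1$. Then $\hat F_t=\hat{\boldsymbol b}_t'\boldsymbol W_J=Sf_t+r_t$, where $S=\sigma\boldsymbol g'\boldsymbol W^*$ and

$$r_t=\boldsymbol b_t^{u\prime}\boldsymbol W^*+(\hat{\boldsymbol b}_t-\boldsymbol b_t)'\boldsymbol W^*+\hat{\boldsymbol b}_t'(\boldsymbol W_J-\boldsymbol W^*).$$

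By (A2.3), the first term has second moment at most $C\rho_2$. The second has second moment at most $n^{-1}\mathbb E[\tilde x_{0,t}^2(\boldsymbol Z'\boldsymbol W^*)^2]\le CT^m/N\le C\rho_2$.

For the third term, put $\boldsymbol h_t=\boldsymbol G^{-1/2}\hat{\boldsymbol b}_t$. By (A2.1) and (A2.2),

$$\mathbb E\|\boldsymbol h_t\|^2\le C+CT^m/(n\rho_2)\le C.$$

Let $\boldsymbol\Theta_l=\boldsymbol G^{-1/2}(\hat{\boldsymbol G}_l-\boldsymbol G)\boldsymbol G^{-1/2}$. Apply the sample covariance bound to the vectors $\boldsymbol G^{-1/2}\boldsymbol Z_j$, conditionally on $\mathcal F$. Using (A2.1) with large $q$,

$$\mathbb E\vartheta^2\le\frac{CT^{m+\delta/2}\log T}{n\rho_2}=o(T^{-3\delta}).$$

Thus each event $\mathcal E_l=\{\|\boldsymbol\Theta_l\|\le T^{-\delta}\}$ has probability tending to one. Next define

$$\chi=\mathbb E\big[\|\boldsymbol Z\|^2(\boldsymbol Z'\boldsymbol W^*)^2\,1\{(\boldsymbol Z'\boldsymbol W^*)^2>T^{m+\delta}\}\mid\mathcal F\big].$$

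By (A2.1), (A2.3) and Markov's inequality with large $q$, $\mathbb E\chi\to0$. Let $\mathcal E$ be the intersection of $\mathcal E_0,\dots,\mathcal E_J$, $\{\chi\le1\}$ and $\{\|\boldsymbol Y\|\le T^m\}$. Then $\mathbb P(\mathcal E)\to1$.

Put $\boldsymbol d_l=\boldsymbol G^{1/2}(\boldsymbol W_l-\boldsymbol W^*)$ and $\boldsymbol Q=(\mathbb I+\boldsymbol\Theta_0)^{-1}$. Pass 1c reads

$$\boldsymbol d_l=\boldsymbol L_l\boldsymbol d_{l-1}-\boldsymbol Q\boldsymbol v_l,\qquad\boldsymbol L_l=\boldsymbol Q(\boldsymbol\Theta_0-\boldsymbol\Theta_l),\qquad\boldsymbol v_l=\boldsymbol G^{-1/2}(\hat{\boldsymbol G}_l-\boldsymbol G)\boldsymbol W^*.$$

The third term of $r_t$ therefore equals

$$\boldsymbol h_t'\boldsymbol d_J=\boldsymbol h_t'\boldsymbol L_J\cdots\boldsymbol L_1\boldsymbol d_0-\sum_{l=1}^J\boldsymbol h_{t,l}'\boldsymbol v_l,\qquad\boldsymbol h_{t,l}=\boldsymbol Q\boldsymbol L_{l+1}'\cdots\boldsymbol L_J'\boldsymbol h_t.$$

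On $\mathcal E$ we have $\|\boldsymbol L_l\|\le4T^{-\delta}$ and $\|\boldsymbol d_0\|\le\sqrt{\rho_2}\,T^m$. Since $J\delta\ge m$, the leading product is at most $C\sqrt{\rho_2}\|\boldsymbol h_t\|$.

Given $\mathcal F$, the vector $\boldsymbol h_{t,l}$ is independent of batch $l$, and $\boldsymbol v_l$ is a centered average over that batch. Condition on $\mathcal F$ and on all other batches. On $\{\chi\le1\}$, the conditional second moment of $\boldsymbol h_{t,l}'\boldsymbol v_l$ is at most

$$n^{-1}\mathbb E\big[(\boldsymbol h_{t,l}'\boldsymbol G^{-1/2}\boldsymbol Z)^2(\boldsymbol Z'\boldsymbol W^*)^2\mid\mathcal F,\boldsymbol h_{t,l}\big]\le n^{-1}(T^{m+\delta}+\chi)\|\boldsymbol h_{t,l}\|^2\le C\rho_2\|\boldsymbol h_{t,l}\|^2.$$

On $\mathcal E_0\cap\mathcal E_{l+1}\cap\dots\cap\mathcal E_J$, an event that does not involve batch $l$, we have $\|\boldsymbol h_{t,l}\|\le2\|\boldsymbol h_t\|$. Collecting terms, $\mathbb E[r_t^2\,1_{\mathcal E}]\le C\rho_2$ for every $t\in B_0\cup\{T+1\}$. Hence

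$$\hat F_t=Sf_t+r_t,\qquad r_{T+1}^2+T_0^{-1}\sum_{B_0}r_t^2=O_p(\rho_2). \tag{A2.4}$$

**Step 5: Conclusion.** By Step 3, Lemma 2 applies with

$$\epsilon_T^2=\frac{\rho_2\rho_1^m}{\kappa_{m+1}^2T^{2m}}\le\frac{2T^{(m+4)\delta}}{I_m}\to0.\qquad∎$$

#### Proof of Theorem 1(b)

We first show that a suitable order exists. If $\pi>0$, then $\kappa_{m+1}=a^{m+1}(p\,\mathbb E\xi^{m+1}+O(p^2))$, so every large odd $m$ works.

If $\pi=0$, suppose that $\xi$ has only finitely many non-zero cumulants. Its characteristic function is entire, so it is then the exponential of a polynomial. By Marcinkiewicz's theorem $\xi$ is Gaussian, which is excluded. Thus $\xi$ has non-zero cumulants of arbitrarily high order.

Put $c_k=\boldsymbol f_k'\boldsymbol y_k$ and $o_{jk}=\boldsymbol U_{jk}'\boldsymbol y_k$. Then $c_k/T_0\to_p\beta$ and $\|c_k\|_q\le CT$. Since $\boldsymbol y_k$ is Gaussian and independent of $u$, also $\|o_{jk}\|_q\le C\sqrt T$. We have

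$$\hat F_t=n^{-1}\sum_j(U_{j0,t}+\Phi_{j0}f_t)\prod_{k=1}^m(o_{jk}+\Phi_{jk}c_k).$$

Given $(u,f,\eta)$, the summands are independent. By Lemma 1.1, the conditional mean is

$$Sf_t+n^{-1}\sum_jU_{j0,t}\prod_ko_{jk},\qquad S=2^m\kappa_{m+1}\prod_kc_k.$$

The second term has $L^2$ norm at most $CT^{m/2}$.

For the conditional variance, expand each summand in the monomials $\prod_{k\in A}\Phi_{jk}$ with $A\subset\{0,\dots,m\}$. By Lemma 1.3 and Hölder's inequality, a non-constant monomial has second moment at most $Cpa^{2|A|}$. Since $\sqrt T\le aT$ and $a\le1$, its coefficient multiplied by $a^{|A|}$ has $L^2$ norm at most $C(aT)^m$. The expected conditional variance is therefore at most $Cp(aT)^{2m}/N$.

Finally, $1/|S|=O_p(1/(pa^{m+1}T^m))$. Lemma 2 applies with

$$\epsilon_T=\frac{1}{pa(a^2T)^{m/2}}+\frac1{\sqrt{Npa^2}}\le T^{-1/2}+\lambda^{-1/2}.\qquad∎$$

### A3 Proof of Theorem 2

Revealing extra variables to the forecaster can only make a lower bound harder to prove, and we do so freely. By Assumption 1, the law of $f_{T+1}$ given $f_1,\dots,f_T$ is Gaussian, with variance in $[c,1]$ and mean $O_p(1)$. Its density is at least $c$ on the unit interval centered at that mean.

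#### Proof of Theorem 2(a)

Let $u$ be standard Gaussian white noise.

First reveal all of $f$, and let $\beta$ be uniform on $[1,2]$. The Kullback–Leibler divergence between the laws under $\beta$ and $\beta'$ is $(\beta-\beta')^2\sum_{t\le T}f_t^2/2$. With probability bounded away from zero, $\sum_{t\le T}f_t^2\le2T$ and $|f_{T+1}|\ge1$. Pinsker's inequality and Lemma 4 give the lower bound $T^{-1/2}$.

Next fix $\beta=1$, reveal $\phi$ and $f_1,\dots,f_T$, and take $\theta=f_{T+1}$. The divergence is now $\|\phi\|^2(\theta-\theta')^2/2$, and $\|\phi\|^2\le2\lambda$ with probability at least $1/2$. Lemma 4 gives the lower bound $\lambda^{-1/2}$. ∎

#### Proof of Theorem 2(b)

We give $u$ random cumulants. Adding the relevant component shifts these cumulants, and the shift is hard to detect. Hermite perturbations of a Gaussian law are a familiar device in lower bounds; see Diakonikolas *et al.* [2017]. Here we place the prior on the logarithm of the Laplace transform, so that convolution becomes a translation.

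Fix $\beta=1$. Put $D=\lfloor\nu\rfloor$ and $I=T^{e^*}$. Let $\epsilon=T^{-\delta'}$, where $\delta'=\min\{(\alpha-1)/2,\ \delta/(D+2)\}$. Then $a\sqrt T\le\epsilon$. Fix an integer $K>D+1$ with $N\epsilon^K\to0$.

**Step 1: Hermite calculus.** Let $\gamma$ be the standard Gaussian law on $\mathbb R^{T+1}$. Write a homogeneous polynomial of degree $j$ as $A(\boldsymbol s)=\langle A^\circ,\boldsymbol s^{\otimes j}\rangle$ with $A^\circ$ symmetric, and put $\|A\|^2=j!\,\|A^\circ\|_F^2$. Symmetrization does not increase the Frobenius norm. For degrees $j$ and $k$ we therefore have

$$\|AB\|\le2^{(j+k)/2}\|A\|\|B\|. \tag{A3.1}$$

Let $A=\sum_jA_j$ be a power series with homogeneous parts $A_j$ and $\sum_j\|A_j\|^2<\infty$. Define $\mathcal HA\in L^2(\gamma)$ by replacing each monomial with the monic Hermite polynomial of the same multi-index. Then $\|\mathcal HA\|_2^2=\sum_j\|A_j\|^2$. The signed measure $(\mathcal HA)\gamma$ has Laplace transform $A(\boldsymbol s)e^{\|\boldsymbol s\|^2/2}$.

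Write $[A]$ for the truncation of $A$ at degree $K$. Call $A$ *small* if $A_0=0$ and $\|A_j\|\le C\epsilon^j$ for $j\le K$. For small $A$ and $B$, (A3.1) gives $\|(e^A)_j\|\le C\epsilon^j$ for $j\le K$. Together with hypercontractivity, it also gives

$$\|\mathcal H[e^A]-1\|_q\le C\epsilon,\qquad\|\mathcal H[e^A]-\mathcal H[e^B]\|_2^2\le C\sum_{j\le K}\|A_j-B_j\|^2. \tag{A3.2}$$

**Step 2: The irrelevant component.** Let $\mathcal V_j$ be the space of homogeneous polynomials of degree $j$ that are divisible by $s_{T+1}$. Its dimension is at most $(T+1)^{j-1}$. Let $P=\sum_{j=1}^{D+1}P_j$, where the $P_j$ are independent and $P_j$ equals $\epsilon^jT^{-(j-1)/2}$ times a standard Gaussian vector of $(\mathcal V_j,\|\cdot\|)$.

Call $P$ *good* if $\|P_j\|\le L\epsilon^j$ for all $j$. Since $\mathbb E\|P_j\|^2\le C\epsilon^{2j}$, we can choose the constant $L$ so that $P$ is good with probability at least $0.9$.

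For good $P$, clip $\mathcal H[e^P]$ to the interval $[1/2,3/2]$ and normalize it to a probability density with respect to $\gamma$. Call the resulting law $\mu_P$. For other $P$, put $\mu_P=\gamma$. Given $P$, draw the histories of $u$ i.i.d. from $\mu_P$. Since $\mu_P\le3\gamma$, Assumption 3 holds with $\mathcal G=\sigma(P)$.

The function $\mathcal H[e^P]$ has mean one under $\gamma$. Clipping changes it by at most $2^{K-1}|\mathcal H[e^P]-1|^K$. By (A3.2), for good $P$,

$$\|d\mu_P/d\gamma-\mathcal H[e^P]\|_1\le C\epsilon^K. \tag{A3.3}$$

**Step 3: The law of a predictor.** Fix $\boldsymbol f\in\mathbb R^{T+1}$ with $\|\boldsymbol f\|^2\le CT$. Put

$$M_{\boldsymbol f}(\boldsymbol s)=\mathbb E\,e^{\phi\boldsymbol f'\boldsymbol s},\qquad\Lambda_{\boldsymbol f}(\boldsymbol s)=\sum_{j=1}^K\kappa_j(\boldsymbol f'\boldsymbol s)^j/j!.$$

The polynomial $\Lambda_{\boldsymbol f}$ is small. By sub-Gaussianity, for all $j$,

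$$\|(M_{\boldsymbol f})_j\|=\frac{|\mathbb E\phi^j|\,\|\boldsymbol f\|^j}{\sqrt{j!}}\le(C\epsilon)^j.$$

For good $P$, (A3.1) shows that the degree-$j$ part of $[e^P]M_{\boldsymbol f}$ has norm at most $C(C\epsilon)^j$. Comparing Laplace transforms, the convolution of $(\mathcal H[e^P])\gamma$ with the law of $\phi\boldsymbol f$ has density $\mathcal H([e^P]M_{\boldsymbol f})$. Up to degree $K$, the series $[e^P]M_{\boldsymbol f}$ agrees with $e^{P+\Lambda_{\boldsymbol f}}$.

Let $p_{P,\boldsymbol f}$ be the density with respect to $\gamma$ of one predictor's history, given $P$ and $\boldsymbol f$. Convolution does not increase total variation, so (A3.3) gives

$$\|p_{P,\boldsymbol f}-g_{P,\boldsymbol f}\|_1\le C\epsilon^K,\qquad g_{P,\boldsymbol f}=\mathcal H[e^{P+\Lambda_{\boldsymbol f}}]. \tag{A3.4}$$

**Step 4: Changing the last factor value.** Reveal $f_1,\dots,f_T$. With probability at least $1/2$, $\sum_{t\le T}f_t^2\le2T$ and the conditional mean of $f_{T+1}$ is at most $C$ in absolute value. Work on this event. Given the revealed values, $\boldsymbol y$ carries no information about $f_{T+1}$.

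Let $\boldsymbol f$ and $\tilde{\boldsymbol f}$ extend the revealed path by $\theta$ and $\theta+2\Delta$. Both values lie in the unit interval described above, and

$$\Delta=\tfrac14\wedge\epsilon^{D+2}I^{-1/2}.$$

The degree-$j$ part $Q_j$ of $\Lambda_{\boldsymbol f}-\Lambda_{\tilde{\boldsymbol f}}$ belongs to $\mathcal V_j$ and satisfies

$$\|Q_j\|^2\le C\Delta^2\kappa_j^2T^{j-1}.$$

Put $Q=\sum_{j\le D+1}Q_j$. We treat the low and high degrees separately.

*The prior absorbs the low degrees.* For $1\le m\le D$ we have $\kappa_{m+1}^2T^{2m}\le CI_m\le CI$. The Kullback–Leibler divergence between the laws of $P+Q$ and $P$ is

$$\frac12\sum_{j\le D+1}\epsilon^{-2j}T^{j-1}\|Q_j\|^2\le C\big(a^2\epsilon^{-2}+\epsilon^{-2D-2}\Delta^2I\big)\to0. \tag{A3.5}$$

*Sampling noise absorbs the high degrees.* For $D<m<K$ we have $\kappa_{m+1}^2T^m=I_m/N\le CI/N$. Suppose that $P$ and $P+Q$ are both good. Write $g=g_{P,\boldsymbol f}$ and $\tilde g=g_{P+Q,\tilde{\boldsymbol f}}$. The exponents defining them differ by $\sum_{j>D+1}Q_j$, so (A3.2) gives

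$$\|g-\tilde g\|_2^2\le C\Delta^2I/N.$$

On $\{g\ge1/2\}$ we have $(\sqrt{g_+}-\sqrt{\tilde g_+})^2\le2(g-\tilde g)^2$. Elsewhere the left side is at most $|g-\tilde g|$. Also $\gamma(g<1/2)\le C\epsilon^{2K}$ by (A3.2). The Cauchy–Schwarz inequality and (A3.4) now give

$$N\big\|\sqrt{p_{P,\boldsymbol f}}-\sqrt{p_{P+Q,\tilde{\boldsymbol f}}}\big\|_2^2\le C\big(\Delta^2I+N\epsilon^K\big)\to0. \tag{A3.6}$$

The left side bounds the squared total variation distance between the two $N$-fold product laws.

**Step 5: Conclusion.** Under $\tilde{\boldsymbol f}$, replace the prior of $P$ by the law of $P+Q$. By (A3.5), this changes the law of the panel by $o(1)$ in total variation. It also shows that $P$ and $P+Q$ are both good with probability at least $0.8-o(1)$.

By (A3.6), the laws of the panel under $\boldsymbol f$ and $\tilde{\boldsymbol f}$ are therefore within total variation $0.2+o(1)$. Lemma 4 shows that $\Delta$ is a lower bound. Since $\epsilon^{D+2}\ge T^{-\delta}$, the proof is complete. ∎

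### A4 Proofs of Theorems 3 and 4

Let $\mu=\mathbb E\phi_i$ and $\tau^2=\mathrm{Var}(\phi_i)\asymp\lambda/N$. Put $K=\lceil\tau^{-2}\wedge T\rceil$, so that $\sqrt{K/T}\asymp\Delta_T$. Fix $\beta=1$ and take

$$u_{it}=\tau\sum_{k=1}^K\psi_{ik}g_{kt}+g_{0t}+\varepsilon_{it}.$$

Here $g_1,\dots,g_K$ are independent copies of the process $f$. The $\psi_{ik}$, $g_{0t}$ and $\varepsilon_{it}$ are independent standard Gaussians. Since $\tau^2K\le2$, Assumption 3 holds.

#### Proof of Theorem 3(a)

We prove the bound for any loadings $\phi_i\sim N(\mu,\tau^2)$ with $|\mu|,\tau\le1$. The panel can be written as

$$\boldsymbol X=\tau\boldsymbol F^0\boldsymbol\Xi^{0\prime}+\boldsymbol z\iota'+\boldsymbol\varepsilon,\qquad\boldsymbol z=\mu\boldsymbol f+\boldsymbol g_0,$$

where $\boldsymbol F^0=(\boldsymbol f,\boldsymbol g_1,\dots,\boldsymbol g_K)$ and $\boldsymbol\Xi^0$ has i.i.d. standard Gaussian entries.

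Let $\boldsymbol O$ be an independent, uniformly distributed orthogonal matrix. Put $\boldsymbol F=\boldsymbol F^0\boldsymbol O'$ and $\boldsymbol\Xi=\boldsymbol\Xi^0\boldsymbol O'$, and let $\boldsymbol w$ be the first column of $\boldsymbol O$. Then $\boldsymbol f=\boldsymbol F\boldsymbol w$. The vector $\boldsymbol w$ is uniform on the unit sphere of $\mathbb R^{K+1}$ and independent of $(\boldsymbol F,\boldsymbol\Xi)$.

Let $\boldsymbol F_*'$ be the last row of $\boldsymbol F$. Write

$$\boldsymbol w=\theta\boldsymbol F_*/\|\boldsymbol F_*\|+\sqrt{1-\theta^2}\,\boldsymbol w_\perp,$$

where $\boldsymbol w_\perp$ is a unit vector orthogonal to $\boldsymbol F_*$. Then $f_{T+1}=\theta\|\boldsymbol F_*\|$.

Reveal $\boldsymbol F$, $\boldsymbol\Xi$, $\boldsymbol\varepsilon$ and $\boldsymbol w_\perp$, all of which are independent of $\theta$. The density of $\theta$ is proportional to $(1-\theta^2)^{(K-2)/2}$. It is at least $c\sqrt K$ on $[0,1/(2\sqrt K)]$.

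The remaining data are $\boldsymbol y$ and $\boldsymbol z$. Their Kullback–Leibler divergence between two values of $\theta$ in this interval is at most $C\|\boldsymbol F\|^2(\theta-\theta')^2$. With probability at least $1/2$, $\|\boldsymbol F\|^2\le CT$ and $\|\boldsymbol F_*\|^2\ge cK$. Lemma 4 with $\Delta=c/\sqrt T$ gives a forecast error of at least $c\sqrt{K/T}$, with probability at least $c$. ∎

#### Proof of Theorem 3(b)

A second-moment forecast is a function of $\boldsymbol y$, $\boldsymbol X\boldsymbol J_N\boldsymbol X'$ and $\bar{\boldsymbol x}=\boldsymbol X\iota/N$. Given the factors and $\phi$, the last two are independent. By rotation invariance of the Gaussian arrays $\psi$ and $\varepsilon$, the conditional law of $\boldsymbol X\boldsymbol J_N\boldsymbol X'$ depends on $(\phi,\boldsymbol f)$ only through $\|\boldsymbol J_N\phi\|\boldsymbol f$.

Draw an independent vector $\phi^*$ with i.i.d. $N(\mu,\tau^2)$ entries. Put $R=\|\boldsymbol J_N\phi\|/\|\boldsymbol J_N\phi^*\|$. Since $\mathbb E\phi_i^4\le C\tau^4/p$ and $Np/T\to\infty$, we have $R-1=o_p(T^{-1/2})$. The sample means satisfy $\bar\phi/R-\bar\phi^*=o_p(T^{-1/2})$.

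Condition on $\phi$ and $\phi^*$, and put $\boldsymbol f^*=R\boldsymbol f$. Given $\boldsymbol f^*$ and $\boldsymbol g_1,\dots,\boldsymbol g_K$, the matrix $\boldsymbol X\boldsymbol J_N\boldsymbol X'$ has the same law as in the model with loadings $\phi^*$ and factor $\boldsymbol f^*$. The two models differ in only three respects:

- the law of $\boldsymbol f^*$ is scaled by $R$;
- its coefficient in $\boldsymbol y$ is $1/R$ instead of $1$;
- its coefficient in $\bar{\boldsymbol x}$ is $\bar\phi/R$ instead of $\bar\phi^*$.

Both $\boldsymbol y$ and $\bar{\boldsymbol x}$ contain independent Gaussian noise of unit variance. For $R\in[1/2,2]$, the Kullback–Leibler divergence between the two joint laws of $\boldsymbol f^*$ and the three statistics is therefore at most

$$CT\big\{(R-1)^2+(\bar\phi/R-\bar\phi^*)^2\big\}=o_p(1).$$

The unconditional laws are thus within $o(1)$ in total variation. The bound of part (a) consequently applies to forecasts of $f^*_{T+1}$. Finally, $f^*_{T+1}-f_{T+1}=o_p(T^{-1/2})$, which is negligible relative to $\sqrt{K/T}$. ∎

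#### Proof of Theorem 4

If $\pi>0$ and $\alpha<1$, combine Theorems 1(b) and 2(a).

In the remaining cases, suppose first that $e^*>0$. Theorem 1(a), with the maximizing order and arbitrarily small $\delta$, gives $r^*\ge1\wedge e^*$. The zero forecast always gives $r^*\ge0$. For the converse, Theorem 2(a) gives $r^*\le1$, and three cases remain.

- If $\alpha>1$, Theorem 2(b) gives $r^*\le\max(e^*,0)$. When $e^*<0$, it gives a constant lower bound.
- If $\alpha\le1$, $\pi=0$ and $\xi$ is not Gaussian, there are non-zero cumulants of arbitrarily high order. By (4.1), $e^*=\nu-\alpha$. Theorem 2(a) gives $r^*\le e^*$.
- If $\alpha\le1$, $\pi=0$ and $\xi$ is Gaussian, then $e^*=e_1=(\nu\wedge1)-\alpha$. Theorems 2(a) and 3(a) give $r^*\le e^*$. ∎
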